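# The Resolution Limit of Bounded-Influence Curve Estimation and the Stopping Scales of the Multiscale Strip Construction

Claude

*Autonomous unpublished manuscript*

**Summary.** The Multiscale Strip Construction (MSC) combines a bound on influence with an error bound that improves as its stopping scales shrink. We determine how much accuracy a bound on influence allows. We consider Lipschitz curves in $\mathbb R^D$, a uniform design and Gaussian noise with an arbitrary standard deviation function $S$, and we measure influence by replacing one observation. The bias of every estimator is bounded below by an explicit scale, determined by local harmonic means of $\sqrt D\,S$. As the sample grows, one estimator attains this scale for all $S$, up to absolute constants in error and influence. For positive integrable $S$, we prove that the population MSC reaches this scale at all points and noise levels, while its cylinders retain three quarters of the local mass, if and only if $1/S$ is an $A_\infty$ weight. If $S$ is only an $A_p$ weight with $p>2$, then matching influence $\Gamma$ at most points costs the MSC an influence parameter of order $\Gamma^{p-1}$, and this exponent is sharp.

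*Keywords:* Robust regression, Influence, Lower bounds, Muckenhoupt weights, Multiscale analysis

## 1. Introduction

The MSC (Lerman et al., 2007) fits lines to data in nested dyadic cylinders, discarding points along the way. Lerman, McQuown and Mishra (n.d.), hereafter LMM, extended it to curves in any dimension. Their main theorem controls two quantities at most data points. The influence is bounded by a multiple of the aspect ratio $c_0$ of the cylinders, and the residual by a multiple of $c_0$ times the local stopping scale.

The theorem is useful when the stopping scales are small, and LMM ask how small they become in the presence of large local variances. They report a partial answer by Jones and Lerman for a modified algorithm, the zero curve and a standard deviation that is an $A_p$ weight. They do not give its details, and it may overlap with our positive results for the zero curve.

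In this paper we answer the question for the population version of the algorithm and Gaussian noise, by comparing its scales with a limit that applies to all estimators of bounded influence. Theorems 3.1 and 3.2 identify this limit for Lipschitz curves. It is governed by the quietest observations near a point, whereas the MSC must fit most of the observations into a cylinder. Theorem 3.3 shows that these two requirements give comparable scales exactly when $1/S\in A_\infty$. Thus the natural Muckenhoupt hypothesis concerns the reciprocal of the standard deviation. The hypothesis $S\in A_p$ is sufficient for $p\le2$, and Theorem 3.4 gives the sharp loss for $p>2$.

The closest lower bounds are those of Chakraborty et al. (2026). They give a general two-point inequality for stable estimators and apply it to scalar regression with a fixed noise level. Two-point comparisons do not detect the dimension of the response. For parametric models, the growth of influence with dimension is known from He and Simpson (1993) and Iverson et al. (2026). Our lower bound combines a coupling of the first kind with the score identity used by Cai et al. (2023). It applies one or the other according to the local noise, which makes it sharp for every $S$ and $D$.

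Our estimator also has familiar ingredients. These are the stability of strongly convex minimization (Bousquet and Elisseeff, 2002), self-concordance (Bach, 2010), testing stability on the data (Dwork and Lei, 2009) and Lepski-type bandwidth selection for local medians (Reiss et al., 2009).

Section 2 sets up the problem and describes both estimators. Section 3 states the results, Section 4 works out examples, and Section 5 lists what remains open. The proofs are in the appendices.

## 2. Description of the Setting and the Estimators

### 2.1. Data and influence

The data are $N$ independent copies of $(X,\mathbf Y)$, where

$$\mathbf Y=\mathbf C(X)+S(X)\,\mathbf Z .$$

Here $X$ is uniform on $[0,1]$, $\mathbf Z\sim N(0,I_D)$ is independent of $X$, and $S:[0,1]\to[0,\infty)$ is measurable. We put $\sigma=\sqrt D\,S$. We denote by $\mathcal L$ the class of 1-Lipschitz curves from $[0,1]$ into the closed unit ball $\mathbb B$ of $\mathbb R^D$.

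A measurable estimator $\mathbf T$ with values in $\mathbb R^D$ has *influence at most $\Gamma$* if

$$\|\mathbf T(E)-\mathbf T(E')\|\le\Gamma/N$$

whenever the data sets $E$ and $E'$ differ in one point.

LMM instead differentiate with respect to the weight of a data point, and they compute the derivative with the regions held fixed. Such derivatives alone cannot support a lower bound, since they vanish for any estimator that depends only on the support of the empirical distribution. We therefore use finite replacements. We do not claim that the MSC has bounded influence in this stronger sense.

### 2.2. The resolution function

Let $I(x,h)=[x-h,x+h]\cap[0,1]$, and define

$$\kappa(x,h)=\int_{I(x,h)}\frac{du}{h+\sigma(u)},\qquad r_\Gamma(x)=\sup\{0<h\le1:\ \Gamma\,\kappa(x,h)\le1\},$$

with $\sup\emptyset=0$. We call $r_\Gamma$ the *resolution*. By definition,

$$\kappa(x,h)>1/\Gamma\quad\text{for all } r_\Gamma(x)<h\le1. \tag{1}$$

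### 2.3. The population MSC

Whenever we discuss the MSC, we assume that $S$ is integrable and positive almost everywhere. We apply the algorithm of LMM to the law $P$ of $(X,\mathbf Y)$, replacing counts by probabilities. We use one grid and omit the restrictions on depth and on the number of points in a cylinder. The parameters are $c_0>0$, $0<\alpha_0<1$ and $0<\lambda_0\le1/48$.

Let $Q_0=[0,1)$. A dyadic interval $Q\subseteq Q_0$ has length $\ell(Q)$, children $Q_L,Q_R$ and strip $\mathrm{Str}(Q)=Q\times\mathbb R^D$. Put $R(Q_0)=\mathrm{Cyl}(Q_0)=\mathrm{Str}(Q_0)$. If $Q$ has parent $\widehat Q$, put $R(Q)=\mathrm{Str}(Q)\cap\mathrm{Cyl}(\widehat Q)$. Let $\mathbf L_Q$ be the regression line of $\mathbf Y$ on $X$ given $R(Q)$, and let

$$\mathrm{Cyl}(Q)=\{(x,\mathbf y)\in R(Q):\ \|\mathbf y-\mathbf L_Q(x)\|\le c_0\,\ell(Q)\}.$$

The discarded regions and their fractions are

$$\mathrm{Out}(Q)=\mathrm{Cyl}(Q)\setminus\big(\mathrm{Cyl}(Q_L)\cup\mathrm{Cyl}(Q_R)\big),\qquad f_Q=\frac{P(\mathrm{Out}(Q))}{\ell(Q)},\qquad F_Q=\sum_{Q'\supseteq Q}f_{Q'} .$$

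The *stopping conditions* are $F_Q>\alpha_0$ and $\mathrm{Var}(X\mid R(Q))<\lambda_0\ell(Q)^2$. If $P(R(Q))=0$, we take the cylinder to be empty and stop as well. The *stopping scale* $\ell_{\rm stop}(x)$ is the length of the largest $Q\ni x$ that meets a stopping condition. The output $\widetilde{\mathbf C}$ is affine on each such maximal interval.

With the regions fixed, one point of a cylinder moves the local line by an amount of order at most $c_0\ell(Q)/(N\,P(\mathrm{Cyl}(Q)))$. Thus $c_0$ plays the role of $\Gamma$ as long as the cylinder retains a fixed share of its strip. Accordingly, we call $Q$ *terminal* if it meets a stopping condition or if $P(\mathrm{Cyl}(Q))<\frac34\ell(Q)$. The *effective scale* $\ell^*(x)$ is the length of the largest terminal $Q\ni x$.

Each scale is zero if no such interval exists. We always have $\ell_{\rm stop}\le\ell^*$, with equality outside a set of measure at most $4\alpha_0$ (Appendix C).

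### 2.4. Muckenhoupt weights

Write $w(I)=\int_Iw$ and $\langle w\rangle_I=w(I)/|I|$. For $1<p<\infty$, a weight $w$ on $[0,1]$ belongs to $A_p$ if

$$[w]_{A_p}=\sup_I\ \langle w\rangle_I\,\langle w^{-1/(p-1)}\rangle_I^{\,p-1}<\infty,$$

where $I$ ranges over all subintervals. These classes increase with $p$, and their union is $A_\infty$.

We use two standard facts (Coifman and Fefferman, 1974; Grafakos, 2014, Chapter 7), which pass from $\mathbb R$ to $[0,1]$ by reflection. First, a positive integrable $w$ belongs to $A_\infty$ if and only if there are $a,b>0$ such that

$$|\{u\in I:\ w(u)\ge b\langle w\rangle_I\}|\ge a|I|\quad\text{for every interval } I. \tag{2}$$

Second, $w\in A_2$ if and only if both $w$ and $1/w$ belong to $A_\infty$.

### 2.5. A stable multiscale estimator

Fix $x\in[0,1]$ and $\Gamma\ge1$, and put $G=160\,\Gamma$. Let $m$ be the least positive integer with $2^{-m}\le1/N$. For $0\le k\le m$ put

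$$h_k=2^{-k},\qquad I_k=I(x,h_k),\qquad \Delta_k=20h_k,\qquad \rho_k(\mathbf z)=\sqrt{\Delta_k^2+\|\mathbf z\|^2}.$$

Let $\nu$ be a finitely supported probability measure on $[0,1]\times\mathbb R^D$. Set $\theta_0=0$. For $k\ge1$, let $\theta_k$ minimize

$$\Phi_k(\theta)=\int_{I_k\times\mathbb R^D}\rho_k(\theta-\mathbf y)\,d\nu$$

over $\mathbb B$, and let $\lambda_k$ be the least eigenvalue of $\nabla^2\Phi_k(\theta_k)$. If the window carries no mass, set $\theta_k=0$ and $\lambda_k=0$. The *defect* at level $k\geq1$ is

$$d_k=\min\Big\{h_k,\ \max\big\{0,\ (2-G\lambda_k)h_k,\ \|\theta_k-\theta_{k-1}\|-12h_k\big\}\Big\}.$$

Put $\tau=\max_kd_k$ and $\hat h=\min\{1,\max\{h_m,4\tau\}\}$. Let $\theta(\cdot)$ be the piecewise affine function on $[h_m,1]$ with $\theta(h_k)=\theta_k$. The estimator $\widehat{\mathbf C}_\Gamma(x)$ is $\theta(\hat h)$, computed for the empirical distribution. It does not use $S$.

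## 3. Limits on Accuracy and Stopping Scales

*A lower bound for all estimators*

We write $\mathbb E_{\mathbf C}$ for expectation when the true curve is $\mathbf C$.

**THEOREM 3.1.** *Let $N$, $D$ and $S$ be arbitrary, let $x\in[0,1]$, and let $\mathbf T$ have influence at most $\Gamma$. For every bounded measurable $g:[0,1]\to\mathbb R$,*

$$\sup_{\|\mathbf v\|=1}\big\|\mathbb E_{g\mathbf v}\mathbf T-g(x)\mathbf v\big\|\ \ge\ g(x)-\Gamma\int_0^1\min\Big\{1,\frac{|g(u)|}{\sigma(u)}\Big\}\,du, \tag{3}$$

*where the integrand is zero when $g(u)=0$. In particular,*

$$\sup_{\mathbf C\in\mathcal L}\|\mathbb E_{\mathbf C}\mathbf T-\mathbf C(x)\|\ \ge\ \tfrac12\,r_{4\Gamma}(x). \tag{4}$$

The estimator here may depend on $S$. The next theorem shows that knowing $S$ helps only by constant factors in the large-sample limit.

**THEOREM 3.2.** *There is an absolute constant $A$ such that, for all $N$, $D$, $\Gamma\ge1$ and $x$, the estimator $\widehat{\mathbf C}_\Gamma(x)$ has influence at most $A\Gamma$. Moreover, for every $S$ and every $\mathbf C\in\mathcal L$,*

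$$\mathbb E_{\mathbf C}\|\widehat{\mathbf C}_\Gamma(x)-\mathbf C(x)\|\le A\Big(r_\Gamma(x)+\frac{\Gamma^2}{N}\Big).$$

Hence, for $\Gamma\ge A$ and $N\to\infty$, the minimax error under influence $\Gamma$ lies between $\frac12r_{4\Gamma}(x)$ and $A\,r_{\Gamma/A}(x)$. The influence bound holds on every data set. Arbitrary corruption of a fraction $\varepsilon$ of the sample therefore adds at most $A\Gamma\varepsilon$ to the error.

*When the MSC reaches the limit*

**THEOREM 3.3.** *Fix $D$, $\alpha_0$ and $\lambda_0$, and let $S$ be integrable and positive almost everywhere. The following are equivalent.*

*(i) $1/S\in A_\infty$.*

*(ii) There is $M\ge1$ with the following property. For all $\Gamma\ge1$, $t>0$ and $\mathbf C\in\mathcal L$, the population MSC with standard deviation $tS$ and $c_0=M\Gamma$ satisfies*

$$\ell^*(x)\le M\,r_\Gamma(x)\quad\text{for all }x\in Q_0,$$

*where $r_\Gamma$ is computed for $tS$.*

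*If $[1/S]_{A_q}\le K$, then $M$ can be chosen to depend only on $q$, $K$ and $\alpha_0$. If $S\in A_\infty$, then (ii) holds if and only if $S\in A_2$.*

*The loss beyond $A_2$*

**THEOREM 3.4.** *Consider the population MSC in any dimension $D$.*

*(a) Let $p\ge2$, $[S]_{A_p}\le K$, $\Gamma\ge1$ and $0<\eta<1$. If*

$$c_0\ge\frac{4800\,K\,(2\Gamma)^{p-1}}{\alpha_0\,\eta},$$

*then for each $\mathbf C\in\mathcal L$ we have $\ell^*\le r_\Gamma$ outside a set of measure at most $\eta$.*

*(b) Let $1<a<p-1$ and $\omega=4^{-a-2}$. There is $K=K(a,p)$ such that for every $\Gamma>4$ some $S$ with $[S]_{A_p}\le K$ has the following properties. First, $r_\Gamma\le(4/\Gamma)^a$ everywhere. Second, for all $1\le c_0\le\Gamma^a$ and $\mathbf C\in\mathcal L$, we have $\ell^*\ge\omega/c_0$ everywhere, and $\ell_{\rm stop}\ge\omega/c_0$ outside a set of measure at most $2\alpha_0$. Third, for each such $c_0$, some $\mathbf C\in\mathcal L$ satisfies*

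$$\int_0^1\|\widetilde{\mathbf C}-\mathbf C\|\ \ge\ \frac{(1-2\alpha_0)\,\omega}{8\,c_0}.$$

Part (b) shows that no exponent below $p-1$ works in part (a) for all $A_p$ weights. It also shows that the loss affects the actual error. For $\alpha_0<1/2$ and $c_0=\Gamma$, the MSC has worst-case mean error at least of order $\Gamma^{-1}$ on this example. The estimator $\widehat{\mathbf C}_\Gamma$ has error $O(\Gamma^{-a})$ for large $N$.

## 4. Examples

### 4.1. Constant noise

Let $S$ be constant and $\Gamma\ge2$. Since $h\le|I(x,h)|\le2h$,

$$\min\Big\{1,\frac{\sqrt D\,S}{2\Gamma}\Big\}\le r_\Gamma(x)\le\frac{2\sqrt D\,S}{\Gamma}.$$

A cylinder of radius $c_0\ell$ holds the noise only while $\ell\gtrsim\sqrt D\,S/c_0$. This might appear to be a defect of Euclidean cylinders in high dimension. Theorem 3.1 shows that every estimator of bounded influence pays the same factor $\sqrt D$.

### 4.2. A zero and a pole of the standard deviation

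Let $D=1$ and $S(u)=u$, which belongs to $A_p$ for every $p>2$. Then $\kappa(0,h)=\log2$ for all $h$, so $r_2(0)=0$. Hence $\mathbf C(0)$ can be estimated with bounded influence and error $O(1/N)$.

For the MSC with $\mathbf C=0$, all the intervals $[0,2^{-j})$ with $j\ge1$ have the same fraction

$$f_Q=P(c_0/2<U|Z|\le c_0)>0,$$

where $U$ is uniform on $[0,1]$. These fractions eventually exceed $\alpha_0$ in sum, so $\ell_{\rm stop}(0)>0$ for every $c_0$. The exceptional set in Theorem 3.4(a) therefore cannot be removed when $p>2$.

In contrast, let $S(u)=1/(u\log^2(e/u))$. This weight is integrable, but none of its higher powers is, so it belongs to no $A_p$ class. Its reciprocal satisfies (2): on the right half of any interval it is comparable to its supremum over that interval. The MSC thus reaches the limit for this $S$.

### 4.3. Surfaces

The proof of (3) works for any design distribution. Take $X$ uniform on $[0,1]^d$ with $d\ge2$, and let $\Gamma\geq1$. Choose $g(u)=(h-\|u-x\|)_+$ with $h=(2^{d+1}\Gamma)^{-1/(d-1)}$. The worst-case bias over Lipschitz maps is then at least

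$$h-\Gamma(2h)^d=h/2,$$

even without noise. For noiseless curves, on the other hand, $r_\Gamma=0$ whenever $\Gamma>1$. Among uniform designs on cubes, consistency with bounded influence is thus special to curves, which limits the extension to surfaces proposed by LMM.

## 5. Discussion

Three questions are left open.

**Smoother curves:** Inequality (3) gives a lower bound for every symmetric smoothness class, but we have proved attainment only for Lipschitz curves. With local polynomials, the positions of the quiet observations inside a window should also matter.

**Finite samples and outliers in the MSC:** Theorems 3.3 and 3.4 concern one grid, the population distribution and no outlier component. It would be useful to extend them to samples, and to the average over shifted grids.

**Constants:** The constant in Theorem 3.2 is far too large for practice. We do not know the best constants, or whether they can be reached without knowing $S$.

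## A. Proof of Theorem 3.1

Any two data sets are joined by $N$ replacements, so $\mathbf T$ is bounded. Let $J=\{|g|>\sigma\}$, and let $g_1$ equal $g$ off $J$ and zero on $J$. Put $q=g_1/S$, with $q=0$ where $g_1=0$. Then $|q|\le\sqrt D$.

When the curve is $g_1\mathbf v$, the responses are $S(X_i)(\mathbf Z_i+q(X_i)\mathbf v)$. Differentiating the Gaussian density shows that $\mathbf m(\mathbf v)=\mathbb E_{g_1\mathbf v}\mathbf T$ is smooth, with

$$\operatorname{div}\mathbf m(\mathbf v)=\sum_{i=1}^N\mathbb E\big[q(X_i)\,\mathbf Z_i\cdot\mathbf T\big].$$

Let $\mathbf T^{(i)}$ be the value of the estimator after $\mathbf Z_i$ is replaced by $-\mathbf Z_i$. This replacement changes one data point and preserves the joint law. Since $\mathbb E\|\mathbf Z\|\le\sqrt D$,

$$\operatorname{div}\mathbf m(\mathbf v)=\frac12\sum_{i=1}^N\mathbb E\big[q(X_i)\,\mathbf Z_i\cdot(\mathbf T-\mathbf T^{(i)})\big]\le\frac{\Gamma\sqrt D}{2}\int|q|=\frac{\Gamma D}{2}\int_{J^c}\frac{|g|}{\sigma}.$$

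By the divergence theorem, the mean of $\mathbf m(\mathbf v)\cdot\mathbf v$ over the unit sphere is $1/D$ times the mean of $\operatorname{div}\mathbf m$ over $\mathbb B$. Hence some unit vector $\mathbf v$ satisfies $\mathbf m(\mathbf v)\cdot\mathbf v\le\frac\Gamma2\int_{J^c}|g|/\sigma$.

Generate samples for the curves $g\mathbf v$ and $g_1\mathbf v$ from the same pairs $(X_i,\mathbf Z_i)$. They differ in $N|J|$ points on average, so $\|\mathbb E_{g\mathbf v}\mathbf T-\mathbf m(\mathbf v)\|\le\Gamma|J|$. Consequently

$$\mathbf v\cdot\mathbb E_{g\mathbf v}\mathbf T\le\Gamma|J|+\frac\Gamma2\int_{J^c}\frac{|g|}{\sigma},$$

which proves (3).

For (4), take any $0<h\le1$ with $4\Gamma\kappa(x,h)\le1$, and let $g(u)=(h-|u-x|)_+$. Then $g\mathbf v\in\mathcal L$. Since $\min\{1,h/\sigma\}\le2h/(h+\sigma)$, the right side of (3) is at least $h-2\Gamma h\,\kappa(x,h)\ge h/2$. Now take the supremum over $h$. ∎

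## B. Proof of Theorem 3.2

### B.1. Locating a minimizer

We drop the index $k$. We have $\|\nabla\rho\|\le1$, and

$$H(\mathbf z):=\nabla^2\rho(\mathbf z)=\frac{I}{\rho}-\frac{\mathbf z\mathbf z^T}{\rho^3}\quad\text{satisfies}\quad0\prec H\preceq\frac I\Delta .$$

For a unit vector $\mathbf v$ we have $\mathbf v^TH\mathbf v=(\Delta^2+\|\mathbf z_\perp\|^2)/\rho^3$, where $\mathbf z_\perp$ is the projection of $\mathbf z$ onto $\mathbf v^\perp$. The function $t\mapsto\log(\Delta^2+t^2)$ is $1/\Delta$-Lipschitz. Hence $\log(\mathbf v^TH\mathbf v)$ is $5/(2\Delta)$-Lipschitz in $\mathbf z$, and

$$e^{-3\|\xi\|/\Delta}H(\mathbf z)\preceq H(\mathbf z+\xi)\preceq e^{3\|\xi\|/\Delta}H(\mathbf z). \tag{5}$$

The same inequalities hold for $\nabla^2\Phi$.

**LEMMA B.1.** *Let $\theta\in\mathbb B$, $\lambda>0$ and $0\le\beta\le\lambda\Delta/6$. Suppose that $\nabla^2\Phi(\theta)\succeq\lambda I$ and that $\nabla\Phi(\theta)\cdot(\theta'-\theta)\ge-\beta\|\theta'-\theta\|$ for all $\theta'\in\mathbb B$. Then the minimizer $\hat\theta$ of $\Phi$ over $\mathbb B$ satisfies*

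$$\|\hat\theta-\theta\|\le2\beta/\lambda,\qquad\nabla^2\Phi(\hat\theta)\succeq(\lambda-3\beta/\Delta)I.$$

*Proof.* Write $\hat\theta=\theta+d\,\mathbf e$ with $\|\mathbf e\|=1$. We may assume $d>0$. Optimality and (5) give

$$0\ge\nabla\Phi(\hat\theta)\cdot\mathbf e\ge-\beta+\lambda\int_0^de^{-3s/\Delta}\,ds.$$

Thus $e^{-3d/\Delta}\ge1-3\beta/(\lambda\Delta)\ge1/2$. The integral is therefore at least $d/2$, which gives the first claim. The second follows from (5). ∎

### B.2. The influence bound

If $h_k>\tau$, then $d_j<h_j$ for $1\le j\le k$. Hence

$$G\lambda_j>1\quad\text{and}\quad\|\theta_j-\theta_{j-1}\|\le13h_j\qquad(1\le j\le k). \tag{6}$$

If $\hat h<1$, every node used to define $\theta(\cdot)$ on $[\hat h,1]$ satisfies $h_k>\hat h/2\ge\tau$. It follows that $\theta(\cdot)$ is always 13-Lipschitz on $[\hat h,1]$.

Let $\nu$ and $\nu'$ satisfy $\epsilon:=\sup_B|\nu(B)-\nu'(B)|\le h_m/(2G)$. Primes denote quantities computed from $\nu'$. The gradients of $\Phi_k$ and $\Phi_k'$ differ by at most $2\epsilon$, and their Hessians by at most $\epsilon/\Delta_k$.

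Suppose that $G\lambda_k>1$. Apply Lemma B.1 to $\Phi_k'$ at $\theta_k$, with $\beta=2\epsilon$ and $\lambda=\lambda_k-\epsilon/\Delta_k\ge1/(2G)$. This gives

$$\|\theta_k'-\theta_k\|\le8G\epsilon,\qquad\lambda_k'\ge\lambda_k-7\epsilon/\Delta_k. \tag{7}$$

If $h_k>\tau$, then (6) and (7), at levels $k$ and $k-1$, give $d_k'\le d_k+16G\epsilon$. (Recall that $\theta_0=\theta_0'=0$.) If $h_k\le\tau$, then $d_k'\le\tau$. Thus $\tau'\le\tau+16G\epsilon$, and by symmetry $|\hat h-\hat h'|\le64G\epsilon$.

We may assume $\hat h\le\hat h'$. If $\hat h=1$, both outputs are zero. Otherwise (7) applies to all nonzero levels used on $[\hat h,1]$, and

$$\|\theta'(\hat h')-\theta(\hat h)\|\le\|\theta'(\hat h')-\theta(\hat h')\|+\|\theta(\hat h')-\theta(\hat h)\|\le(8+13\cdot64)\,G\epsilon=840\,G\epsilon.$$

Subdividing the segment from $\nu$ to $\nu'$ removes the restriction on $\epsilon$. Replacing one point gives $\epsilon\le1/N$, so the influence is at most $840\,G$.

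### B.3. The error bound

Fix $k\ge1$ with $h_k>r_\Gamma(x)$. By rotational invariance, $\mathbb EH(s\mathbf Z)=\Lambda(s)I$ for a scalar $\Lambda(s)$. We apply Gaussian integration by parts, and then Jensen's inequality for the law of $\mathbf Z$ reweighted by $\|\mathbf Z\|^2/D$:

$$\Lambda(s)=\frac1D\,\mathbb E\frac{\|\mathbf Z\|^2}{\rho_k(s\mathbf Z)}\ge\frac1{\sqrt{\Delta_k^2+(D+2)s^2}}\ge\frac1{20(h_k+\sqrt D\,s)}.$$

By (1), the quantity $\Lambda_k:=\int_{I_k}\Lambda(S(u))\,du$ exceeds $8/G$.

Put $\theta^*=\mathbf C(x)$. For $u\in I_k$ we have $\|\mathbf C(u)-\theta^*\|\le\Delta_k/20$. Also $\mathbb E\nabla\rho_k(s\mathbf Z)=0$ by symmetry. Hence (5) gives

$$\|\mathbb E\nabla\Phi_k(\theta^*)\|\le e^{3/20}\Lambda_kh_k,\qquad\mathbb E\nabla^2\Phi_k(\theta^*)\succeq e^{-3/20}\Lambda_kI.$$

Let $\Omega_k$ be the event that this gradient and this Hessian are within $h_k/G$ and $1/G$ of their respective means. On $\Omega_k$, Lemma B.1 applies at $\theta^*$ with $\beta=1.4\Lambda_kh_k$ and $\lambda=0.7\Lambda_k$. It yields

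$$\|\theta_k-\theta^*\|\le4h_k,\qquad G\lambda_k\ge0.49\,G\Lambda_k>2. \tag{8}$$

The first inequality also holds trivially for $k=0$.

To estimate $P(\Omega_k^c)$, put $\mathbf z=\theta^*-\mathbf Y$. Consider the three variables $\mathbf z/\rho_k$, $\Delta_k/\rho_k$ and $\Delta_k\mathbf z\mathbf z^T/\rho_k^3$, each multiplied by the indicator of $X\in I_k$. We give matrices the Frobenius norm. The event $\Omega_k$ holds if all three sample means are within $h_k/G$ of their expectations.

Each variable has norm at most one and vanishes outside an event of probability at most $2h_k$. For its centered copies $\xi_i$, and for $Nh_k\ge1$,

$$\mathbb E\Big\|\sum_i\xi_i\Big\|^4\le N\,\mathbb E\|\xi_1\|^4+3N^2(\mathbb E\|\xi_1\|^2)^2\le8Nh_k+12N^2h_k^2\le20N^2h_k^2.$$

Markov's inequality gives $P(\Omega_k^c)\le60\,G^4/(Nh_k)^2$.

Now let $\max\{r_\Gamma(x),1/N\}\le b<1/8$. With probability at least $1-80G^4/(Nb)^2$, all the events $\Omega_k$ with $h_k>b$ hold. In that case (8) gives $d_k=0$ whenever $h_k>b$, so $\tau\le b$ and $\hat h\le4b$. Take the node $h_k\in[4b,8b)$. Then

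$$\|\theta(\hat h)-\theta^*\|\le13h_k+4h_k\le136\,b.$$

For $b\ge1/8$ the same bound is trivial, because the error is at most 2. Integrating the tail estimate from $b=r_\Gamma(x)+G^2/N$ bounds the expected error by $136\,(r_\Gamma(x)+81G^2/N)$. ∎

## C. Two Estimates for the MSC

### C.1. The discarded mass

The sets $\mathrm{Out}(Q)$ are disjoint. As in the coverage argument of LMM,

$$\sum_{Q:\,F_Q\le\alpha_0}P(\mathrm{Out}(Q))=\int_0^1\sum_{Q\ni x:\,F_Q\le\alpha_0}f_Q\,dx\le\alpha_0. \tag{9}$$

Consider disjoint intervals whose strict ancestors meet no stopping condition. Suppose that each of their cylinders has lost at least a fraction $\gamma$ of the mass of its strip. The lost mass lies in the sets counted by (9), so these intervals have total length at most $\alpha_0/\gamma$. Taking $\gamma=1/4$ shows that $\ell^*=\ell_{\rm stop}$ outside a set of measure at most $4\alpha_0$.

### C.2. Following the curve

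Put $W=\|\mathbf Y-\mathbf C(X)\|$ and

$$u_Q=\Big\langle\min\Big\{1,\frac{\sigma}{c_0\ell(Q)}\Big\}\Big\rangle_Q.$$

With $\ell=\ell(Q)$, Jensen's and Markov's inequalities give

$$\mathbb E\big[\min\{W,c_0\ell\};\,X\in Q\big]\le c_0\ell^2u_Q,\qquad P(X\in Q,\ W>c_0\ell/4)\le4u_Q\ell. \tag{10}$$

Call $J$ *good* if $u_{Q}\le1/2400$ for all dyadic $Q\supseteq J$.

**LEMMA C.1.** *Let $c_0\ge200$ and $\mathbf C\in\mathcal L$. If $J$ is good, then*

$$\mathrm{Out}(J)\subseteq\{X\in J,\ W>c_0\ell(J)/4\},$$

*and so $f_J\le4u_J$. Moreover, $J$ is terminal only if $F_J>\alpha_0$.*

*Proof.* We show by induction from the top that each child $Q$ of a good interval $J$ satisfies

$$\mathrm{Var}(X\mid R(Q))\ge\frac{\ell(Q)^2}{48},\qquad\sup_Q\|\mathbf L_Q-\mathbf C\|\le\frac{c_0\ell(Q)}2. \tag{11}$$

By the induction hypothesis, (11) holds for $J$ and its ancestors, apart from $Q_0$. Hence $\mathrm{Cyl}(J)\supseteq\{X\in J,\ W\le c_0\ell(J)/2\}$. By (10),

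$$P(R(Q))\ge(1-8u_J)\,\ell(Q)\ge\ell(Q)/2.$$

The conditional density of $X$ given $R(Q)$ is therefore at most $2/\ell(Q)$. This implies the variance bound.

Let $\bar x$ and $V$ be the conditional mean and variance of $X$. For $x\in Q$,

$$\mathbf L_Q(x)-\mathbf C(x)=\mathbb E\Big[\Big(1+\frac{(x-\bar x)(X-\bar x)}{V}\Big)\big(\mathbf Y-\mathbf C(x)\big)\ \Big|\ R(Q)\Big],$$

and the scalar factor has absolute value at most 49.

If $J=Q_0$, then $R(Q)$ is a full strip and the noise has conditional mean zero. The norm of this expression is then at most $49\,\ell(Q)$.

If $J\ne Q_0$, then $W\le\frac32c_0\ell(J)$ on $\mathrm{Cyl}(J)$. So (10) gives $\mathbb E[W\mid R(Q)]\le12c_0u_J\ell(Q)$, and the norm is at most $49(1+12c_0u_J)\ell(Q)$. In both cases it is at most $c_0\ell(Q)/2$, which proves (11).

By (11), the set $\{X\in J,\ W\le c_0\ell(J)/4\}$ lies in $\mathrm{Cyl}(J_L)\cup\mathrm{Cyl}(J_R)$. This gives the stated inclusion, and also $P(\mathrm{Cyl}(J))\ge(1-4u_J)\ell(J)\ge\frac34\ell(J)$. Finally, $J$ does not meet the variance condition, by (11) for $J$, or directly if $J=Q_0$. ∎

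## D. Proof of Theorem 3.3

### D.1. Sufficiency

Let $[1/S]_{A_q}\le K$, where we may assume $q\ge2$. Put $\sigma=\sqrt D\,tS$, $w=1/\sigma$ and $\beta=1/(q-1)\le1$. Then $[w]_{A_q}\le K$, that is,

$$\langle\sigma^\beta\rangle_I\le(K/\langle w\rangle_I)^\beta\quad\text{for every interval } I.$$

Let $x\in Q$ and $\ell=\ell(Q)$. Then $Q\subseteq I(x,\ell)$ and $|I(x,\ell)|\le2\ell$. Using $\min\{1,y\}\le y^\beta$, we obtain

$$u_Q\le2\Big(\frac{2K}{c_0\,w(I(x,\ell))}\Big)^\beta. \tag{12}$$

For $B\subseteq I$, Hölder's inequality gives $w(B)/w(I)\ge(|B|/|I|)^q/K$. If $h\le1/4$, then $I(x,2h)\setminus I(x,h)$ occupies at least a quarter of $I(x,2h)$. Hence

$$w(I(x,h))\le\vartheta\,w(I(x,2h)),\qquad\vartheta=1-4^{-q}/K.$$

Suppose that $\ell>r_\Gamma(x)$. By (1), $w(I(x,\ell))>1/\Gamma$. Therefore $w(I(x,2^j\ell))\ge\vartheta^{1-j}/\Gamma$ whenever $j\ge0$ and $2^j\ell\le1$. With $c_0=M\Gamma$, inequality (12) gives

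$$\sum_{Q'\supseteq Q}u_{Q'}\le2\,(2K/M)^\beta\sum_{j\ge0}\vartheta^{\beta(j-1)}.$$

Choose $M\ge200$ so that the right side is at most $\min\{1/2400,\alpha_0/4\}$. By Lemma C.1, $F_Q\le\alpha_0$ and $Q$ is not terminal. Thus $\ell^*(x)\le r_\Gamma(x)$.

### D.2. Necessity

Assume (ii). Take $\mathbf C=0$, and now put $w=1/S$. By the symmetry $\mathbf y\mapsto-\mathbf y$, all the fitted lines vanish. Hence $\mathrm{Cyl}(Q)=Q\times\{\|\mathbf y\|\le c_0\ell(Q)\}$ for $Q\ne Q_0$.

Let $m_Q\in(0,\infty)$ be the largest number such that $w\ge m_Q$ on at least $5/8$ of $Q$. Choose $z>0$ with $P(\|\mathbf Z\|<z\sqrt D)=1/8$.

Fix $Q\ne Q_0$ and $x\in Q$, and put $\ell=\ell(Q)$ and $h=\ell/(2M)$. Let $0<\zeta<w(I(x,h))$, where the right side may a priori be infinite. Choose the noise multiplier $t=\Gamma\zeta/\sqrt D$. For all $h\le h'\le1$,

$$\Gamma\kappa(x,h')\ge\int_{I(x,h)}\frac{du}{\Gamma^{-1}+\zeta S(u)}.$$

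By monotone convergence, the right side exceeds one for large $\Gamma$. For such $\Gamma$ we have $r_\Gamma(x)\le h$. Then (ii) gives $\ell^*(x)\le\ell/2$, so $Q$ is not terminal. In particular,

$$P\big(\zeta S(X)\|\mathbf Z\|/\sqrt D\le M\ell\ \big|\ X\in Q\big)\ge3/4.$$

It follows that $\zeta zS\le M\ell$ on at least $5/8$ of $Q$. Thus $\zeta\le M\ell\,m_Q/z$. Letting $\zeta$ increase, we conclude that

$$w(I(x,h))\le M\ell\,m_Q/z\quad\text{for all }x\in Q.$$

Below, the constants implied by $\lesssim$ depend only on $M$ and $z$. Let $Q^+$ be the $\ell/(4M)$-neighborhood of $Q$ in $[0,1]$. It is covered by at most $2M+2$ of the intervals $I(x,h)$ with $x\in Q$. Also, each child $Q'$ of $Q$ contains a set of measure at least $\ell/8$ on which $w\ge m_Q$. Therefore

$$w(Q^+)\lesssim\ell\,m_Q\lesssim w(Q')\le w(Q). \tag{13}$$

In particular, $w$ is integrable, and each child of an interval $Q\ne Q_0$ carries a fixed share of its parent's weight.

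Let $\widetilde Q$ be a dyadic neighbor of $Q$ of the same length. It has a descendant inside $Q^+$ that lies $\lceil\log_2(4M)\rceil$ generations below it. Repeated use of (13) gives $w(\widetilde Q)\lesssim w(Q^+)\lesssim w(Q)$.

Finally, let $I$ be any interval. Up to endpoints, it contains a dyadic $Q$ with $|I|/4<\ell(Q)\le|I|/2$. It is covered by at most five consecutive dyadic intervals of this length, one of which is $Q$. Hence $w(I)\lesssim w(Q)\lesssim\ell(Q)m_Q$, and so $\langle w\rangle_I\lesssim m_Q$. Since $w\ge m_Q$ on a subset of $I$ of measure at least $\frac5{32}|I|$, condition (2) holds. Thus $w\in A_\infty$.

The last assertion of the theorem follows from the second fact in Section 2.4. ∎

## E. Proof of Theorem 3.4

### E.1. Proof of part (a)

Put $\beta=1/(p-1)\le1$ and $\delta=2K(2\Gamma)^{p-1}/c_0$. The hypothesis gives $\delta\le\alpha_0\eta/2400$ and $c_0\ge200$.

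Let $x\in Q$ with $\ell=\ell(Q)>r_\Gamma(x)$, and put $I=I(x,\ell)$. We use (1), the inequality $\ell+\sigma\ge\ell^{1-\beta}\sigma^\beta$ and the $A_p$ condition:

$$\frac1\Gamma<\kappa(x,\ell)\le2\ell^\beta\langle\sigma^{-\beta}\rangle_I\le2\Big(\frac{K\ell}{\langle\sigma\rangle_I}\Big)^\beta.$$

Hence $u_Q\le2\langle\sigma\rangle_I/(c_0\ell)\le\delta$.

Let $\mathcal T$ consist of the intervals $Q$ with $u_{Q'}\le\delta$ for all $Q'\supseteq Q$. Its members are good, and it contains every $Q\ni x$ with $\ell(Q)>r_\Gamma(x)$. If $\mathcal T$ is empty, then $r_\Gamma\equiv1$ and there is nothing to prove.

Let $\mathcal T_n$ consist of the members of $\mathcal T$ of length at least $2^{-n}$. The intervals $J\notin\mathcal T_n$ with $\widehat J\in\mathcal T_n$ partition $Q_0$. By Lemma C.1, a point of $\bigcup_{Q\in\mathcal T_n}\mathrm{Out}(Q)$ lying above such a $J$ has $W>c_0\ell(\widehat J)/4$. By (10), these points have probability at most $4\delta\,\ell(\widehat J)=8\delta\,\ell(J)$. Summing over $J$ and letting $n\to\infty$ gives

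$$\int_0^1\sum_{Q\in\mathcal T:\,Q\ni x}f_Q\,dx=\sum_{Q\in\mathcal T}P(\mathrm{Out}(Q))\le8\delta.$$

The integrand is thus at most $\alpha_0$ outside a set of measure at most $8\delta/\alpha_0\le\eta$. Off that set, Lemma C.1 shows that no member of $\mathcal T$ containing $x$ is terminal. Hence $\ell^*(x)\le r_\Gamma(x)$. ∎

### E.2. Proof of part (b)

Let $n\ge\Gamma^a/\omega$ be a power of two, and define $S$ by

$$\sigma(u)=\big(2\,\mathrm{dist}(nu,\mathbb Z)\big)^a.$$

Since $a/(p-1)<1$, the periodic weight $\mathrm{dist}(\cdot,\mathbb Z)^a$ belongs to $A_p(\mathbb R)$. The $A_p$ constant is invariant under dilations and scalar multiples, so $[S]_{A_p}\le K(a,p)$. On each interval of length $1/n$, the function $\sigma$ is distributed as $U^a$, with $U$ uniform on $[0,1]$.

Let $(4/\Gamma)^a<h\le1$. Then $h\ge1/n$, so $I(x,h)$ contains whole periods of total length at least $h/2$. Therefore

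$$\kappa(x,h)\ge\frac h2\cdot\frac{P(U^a\le h)}{2h}=\frac{h^{1/a}}4>\frac1\Gamma.$$

This proves the bound on $r_\Gamma$.

Chernoff's bound gives $P(\|\mathbf Z\|\le\sqrt D/8)\le(e/64)^{D/2}\le1/4$. Since $2\omega=4^{-a}/8$, it follows that

$$P\big(U^a\|\mathbf Z\|/\sqrt D\le2\omega\big)\le P(U\le1/4)+1/4=1/2.$$

Let $\ell$ be the dyadic length in $[\omega/c_0,\,2\omega/c_0)$. Then $1/n\le\ell<1$. Among balls of a given radius, an isotropic Gaussian gives the largest mass to the one centered at its mean (Anderson, 1955). Thus, whatever the curve and the fitted lines, every $Q$ of length $\ell$ satisfies

$$P(\mathrm{Cyl}(Q))\le P(X\in Q,\ W\le c_0\ell)\le\ell/2.$$

All these intervals are terminal, so $\ell^*\ge\ell$ everywhere. By Appendix C.1 with $\gamma=1/2$, those with no strict ancestor meeting a stopping condition have total length at most $2\alpha_0$. Everywhere else, $\ell_{\rm stop}\ge2\ell$.

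Finally, take $\mathbf C(u)=\mathrm{dist}(u,\ell\mathbb Z)\,\mathbf e$ for a unit vector $\mathbf e$. Outside a set of measure at most $2\alpha_0$, the output $\widetilde{\mathbf C}$ is affine on each period of $\mathbf C$. By symmetry and convexity, the best affine approximation in mean on one period is the constant $(\ell/4)\mathbf e$. Its mean error is $\ell/8$. Summing over the periods proves the last claim. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc. 6*, 170–176.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat. 4*, 384–414.

Bousquet, O. and A. Elisseeff (2002). Stability and generalization. *J. Mach. Learn. Res. 2*, 499–526.

Cai, T. T., Y. Wang, and L. Zhang (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

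Chakraborty, A., Y. Luo, and R. F. Barber (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

Coifman, R. R. and C. Fefferman (1974). Weighted norm inequalities for maximal functions and singular integrals. *Studia Math. 51*, 241–250.

Dwork, C. and J. Lei (2009). Differential privacy and robust statistics. In *Proc. 41st ACM Symposium on Theory of Computing*, pp. 371–380.

Grafakos, L. (2014). *Classical Fourier Analysis* (3rd ed.). New York: Springer.

He, X. and D. G. Simpson (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist. 21*, 314–337.

Iverson, V., G. Kamath, A. Mouzakis, and A. Smith (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

Lerman, G., J. McQuown, A. Blais, B. D. Dynlacht, G. Chen, and B. Mishra (2007). Functional genomics via multiscale analysis: application to gene expression and ChIP-on-chip data. *Bioinformatics 23*(3), 314–320.

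Lerman, G., J. McQuown, and B. Mishra (n.d.). Multiscale robust regression, multiscale influence analysis and application to edge detection. Manuscript.

Reiss, M., Y. Rozenholc, and C.-A. Cuenod (2009). Pointwise adaptive estimation for robust and quantile regression. arXiv:0904.0543.
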